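# The Modulus Iteration Is Worst-Case Optimal among Linear-Solve Methods for High-Dimensional Positive Definite Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a symmetric positive definite linear complementarity problem with condition number $\kappa$, the optimally scaled modulus iteration reduces the error by the factor $\gamma=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ per linear solve. We prove that this is exactly optimal among deterministic methods that access the matrix only through linear solves: as the dimension grows, the best worst-case error ratio after $k$ solves tends to $\gamma^k$. A solve may couple any fixed number of copies of the matrix, so Newton, interior-point and Levenberg-Marquardt methods are included. The same lower bound holds for randomized methods if each solve is exact and contains one copy of the matrix, or if coupled solves have an arbitrarily small fixed backward error. An explicit banded problem enforces nearly the same rate on componentwise methods and forward relaxation methods.

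**AMS subject classifications:** 90C33, 65F10, 65Y20, 90C60

**Key words:** Linear complementarity problem, modulus iteration, Levenberg-Marquardt method, oracle complexity, minimax optimality.

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem $\mathrm{LCP}(q,M)$ asks for $z\in\mathbb R^n$ with
$$z\ge0,\qquad w:=Mz+q\ge0,\qquad z^Tw=0.\tag{1.1}$$
We consider symmetric positive definite $M$. This case contains strictly convex quadratic programming over the orthant and full-rank nonnegative least squares; see [1].

The substitution $z=|x|+x$, $w=|x|-x$ turns (1.1) into
$$F(x):=(M+I)x+(M-I)|x|+q=0.\tag{1.2}$$
Van Bokhoven [2] solved it by the modulus iteration
$$(M+I)x^{t}=(I-M)|x^{t-1}|-q.\tag{1.3}$$
Scaled variants were studied in [3, 4]. With the best scalar scaling, (1.3) contracts by
$$\gamma=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},$$
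where $\kappa$ is the condition number of $M$. Bai [5] and Zheng and Yin [6] combined the iteration with matrix splittings.

A second family of methods adapts the linear system to the current iterate. Zheng and Li [7] applied a nonsmooth Newton method to (1.2). Huang and Ma [8] smoothed the modulus and applied a Levenberg-Marquardt method. It took three or four iterations on all their test problems, whatever the dimension, whereas the splitting method took dozens. This raises the question of whether some choice of linear systems guarantees faster convergence than (1.3), uniformly in the dimension.

Earlier work leaves this open. The bounds for interior-point methods grow with $n$ [9, 10]. The lower bounds in [11–13] concern particular methods. Oracle lower bounds are known for matrix-vector products [14–16], but those models provide no linear solves. They are also known for black-box contractions [17], second-order methods [18] and Gauss-Newton methods [19], where the nonlinearity itself is unknown. In (1.2) the nonlinearity is known, and one linear solve with the right sign pattern gives the exact solution.

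We show that the answer is nevertheless negative for methods that access $M$ only through linear solves and products. Let $m$ be the number of copies of $M$ in one linear system, and let $\eta\in(0,1)$. After $k$ solves there is a problem with
$$\|x^k-x^*\|\ge(1-\eta)\gamma^k\|x^0-x^*\|\tag{1.4}$$
in each of the following cases.

* The method is deterministic and $n\ge10^7m^4k^6\eta^{-8}$ (Theorem 4.1).
* The method is randomized and $n$ is sufficiently large. Either $m=1$ and the solves are exact, or $m$ is arbitrary and the solves have a fixed positive backward error. Then (1.4) holds with probability at least $1-\eta$ (Theorem 4.2).

Thus (1.3) attains the limiting minimax error at every iteration count, including the constant. Theorem 5.1 gives one banded problem on which the methods of [5–8] are all nearly this slow, with forward sweeps for the splitting methods.

The mechanism is parity. The response of a linear system to a newly revealed vector $a$ lies in a known subspace plus a few linear images of $a$. These images are odd in $a$, while $|a|$ is even, so they can be made almost orthogonal to $|a|$. The remaining tools have precedents. Resisting oracles and orthogonal chains go back to Nemirovsky [14], and [16] uses sparse vectors on small blocks in such a chain. Hiding a low-rank matrix in Gaussian noise follows [20].

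Section 2 defines the class of methods, and Section 3 constructs the hard problems. Section 4 proves the lower bounds. Section 5 treats the banded example, and Section 6 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_n$ for the last coordinate vector. For an $n\times n$ matrix $A$, put $\mathbf A=I_m\otimes A$. A vector $\mathbf z\in\mathbb R^{mn}$ has blocks $z_l\in\mathbb R^n$, and a matrix $B\in\mathbb R^{mn\times mn}$ has blocks $B_{ll'}$.

Fix $\kappa>1$. Let $\mathcal M_n$ be the set of symmetric $n\times n$ matrices with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$. Any known positive spectral interval with endpoint ratio $\kappa$ reduces to this one by scaling $M$ and $q$.

**Lemma 2.1.** ([2, 3]) *Let $M\in\mathcal M_n$ and $C=(I+M)^{-1}(I-M)$. Then (1.2) is equivalent to*
$$x=C|x|-\tfrac12(I+C)q\tag{2.1}$$
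*and has a unique solution $x^*$. The iterates (1.3) satisfy $\|x^k-x^*\|\le\gamma^k\|x^0-x^*\|$, and every $x$ satisfies*
$$(1-\gamma)\|x-x^*\|\le\|(M+I)^{-1}F(x)\|\le\|F(x)\|.\tag{2.2}$$

*Proof.* We have $(I+M)^{-1}=(I+C)/2$ and $\|C\|\le\gamma$. So the right side of (2.1) is a $\gamma$-contraction, and its fixed-point residual is $(M+I)^{-1}F(x)$. $\square$

**Definition 2.1.** An *$m$-system* is a linear system
$$(X+Y\mathbf M)\mathbf z=c,\qquad X,Y\in\mathbb R^{mn\times mn},\quad c\in\mathbb R^{mn},\tag{2.3}$$
that is nonsingular for every $M\in\mathcal M_n$. Its *answer* is the pair $(\mathbf z,\mathbf M\mathbf z)$. A pair $(\mathbf z,\mathbf w)$ is a *$\tau$-accurate answer* if
$$\|(X+Y\mathbf M)\mathbf z-c\|\le\tau\|Y\|\|\mathbf z\|,\qquad\|\mathbf w-\mathbf M\mathbf z\|\le\tau\|\mathbf z\|.$$

**Definition 2.2.** A *$(k,m)$-method* is given $n,\kappa,q,x^0$. It chooses $k$ successive $m$-systems, receives their answers, and outputs a vector $x^k$. Each system, and the output, may be an arbitrary function of the earlier answers. In a *randomized* method these functions are Borel and also depend on a random seed.

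**Remark 2.1.** The choice $X=I$, $Y=0$ gives products with $M$. The step (1.3) is the 1-system
$$(M+I)(x^t+|x^{t-1}|)=2|x^{t-1}|-q.$$
Nonsmooth Newton, smoothing Newton, active set and interior-point steps reduce to 1-systems $(D_1+D_2M)z=c$, with nonnegative diagonal $D_1,D_2$ whose sum is nonsingular.

The method of [8] uses
$$F_r(x)=(M+I)x+(M-I)\phi+q,\qquad\phi_i=(x_i^2+e^{-r})^{1/2}.$$
Its Jacobian is $J=M(I+D)+I-D$, where $D=\operatorname{diag}(x_i/\phi_i)$. The step $(J^TJ+\lambda I)d=-J^TF_r(x)$, $\lambda>0$, is the following 3-system in $(d,z,f)$:
$$\begin{aligned}z&=(I+D)d+x+\phi,\\ f&=Mz+q+(I-D)d+x-\phi,\\ 0&=(I+D)Mf+(I-D)f+\lambda d.\end{aligned}\tag{2.4}$$

We use three standard results.

* **Borsuk-Ulam theorem** [21]. A continuous odd map from the unit sphere of $\mathbb R^s$ to $\mathbb R^d$, $d<s$, has a zero.
* **Coarea formula** [22]. For a smooth submersion $\pi$ and Borel $g\ge0$, we have $\int g=\int dy\int_{\pi^{-1}(y)}g/J\pi$, where $J\pi=\det(d\pi\,d\pi^T)^{1/2}$.
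* **Gaussian norm bound** [23]. If the random symmetric matrix $G$ has density proportional to $\exp(-n\|G\|_F^2/4)$, then $\mathbb P(\|G\|\le3)\to1$ as $n\to\infty$.

## 3. Proposed construction

All our problems have
$$q=-e_n,\qquad x^0=e_n/2,\qquad p_0:=e_n.\tag{3.1}$$
Their matrices are built from the terms
$$\Gamma(a,p)=\tfrac12(\kappa^{-1/2}-1)(a+p)(a+p)^T+\tfrac12(\kappa^{1/2}-1)(a-p)(a-p)^T.$$

**Lemma 3.1.** *Let $p_0,a_1,p_1,\dots,a_K,p_K$ be orthonormal, and let $M=I+\sum_{j=1}^K\Gamma(a_j,p_{j-1})$.*

(1) *We have $M\in\mathcal M_n$ and $C=\gamma\sum_{j=1}^K(a_jp_{j-1}^T+p_{j-1}a_j^T)$.*

(2) *Suppose also that the $a_j$ have disjoint supports and $a_j^T|a_j|=0$. Then $x^*=x^0+\sum_j\xi_ja_j$, where $\xi$ is the unique solution of*
$$\xi_j=\gamma\,p_{j-1}^T\Big(e_n+\sum_{l=1}^K|\xi_l|\,|a_l|\Big),\qquad1\le j\le K.\tag{3.2}$$

*Proof.* (1) The vectors $a_j\pm p_{j-1}$ are eigenvectors of $M$ with eigenvalues $\kappa^{\mp1/2}$, hence of $C$ with eigenvalues $\pm\gamma$. On their orthogonal complement, $M=I$.

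(2) The right side of (3.2) is a $\gamma$-contraction in $\xi$. For the stated vector $x^*$, we have $|x^*|+e_n/2=e_n+\sum_l|\xi_l||a_l|$, which is orthogonal to every $a_j$. Now (2.1) follows from (1). $\square$

Let a deterministic $(k,m)$-method and an integer $K>k$ be given. We extend the method to $K$ systems by appending trivial ones. The following procedure chooses the matrix while the method runs.

---

**Algorithm 3.1** Construction of a hard problem.

**Step 0.** Set $s=8m^2K$, $M_0=I$, $U_0=\operatorname{span}\{p_0\}$ and $t=1$.

**Step 1.** Take the method's $t$th system $(X,Y,c)$. Put
$$\mathbf v=(X+Y\mathbf M_{t-1})^{-1}c,\qquad B=(X+Y\mathbf M_{t-1})^{-1}Y.$$
Let $P$ be the orthogonal projector onto
$$V_t=U_{t-1}+\operatorname{span}\{v_l,\ B_{ll'}p_{t-1}:1\le l,l'\le m\}.$$

**Step 2.** Choose a set $S_t$ of $s$ indices $i\ne n$ with $P_{ii}\le2s/n$, disjoint from $S_1,\dots,S_{t-1}$.

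**Step 3.** Choose a unit vector $a_t$, supported in $S_t$, such that
$$Pa_t=0,\qquad a_t^T|a_t|=0,\qquad|a_t|^T(I-P)B_{ll'}a_t=0\quad\text{for all }l,l'.\tag{3.3}$$
Set $p_t=(I-P)|a_t|/\|(I-P)|a_t|\|$.

**Step 4.** Set $M_t=M_{t-1}+\Gamma(a_t,p_{t-1})$. Give the method the answer $(\mathbf z^t,\mathbf M_t\mathbf z^t)$ of its system for the matrix $M_t$.

**Step 5.** Set $U_t=V_t+\operatorname{span}\{a_t,p_t,z^t_1,\dots,z^t_m\}$. If $t<K$, increase $t$ and return to Step 1.

---

**Lemma 3.2.** *Let $n\ge2Ks+2$ and $\delta:=s\sqrt{2/n}<1$. Then Algorithm 3.1 is well defined, and the following statements hold.*

(1) *The vectors satisfy all hypotheses of Lemma 3.1.*

(2) *For $j\ge1$, the numbers $c_{jl}=p_j^T|a_l|$ satisfy $c_{jl}=0$ for $l<j$, $1-\delta\le c_{jj}\le1$, and $|c_{jl}|\le\delta$ for $l>j$.*

(3) *Every block of $\mathbf z^t$ is orthogonal to $p_t,a_{t+1},p_{t+1},\dots,a_K,p_K$.*

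*Proof.* We have
$$\operatorname{tr}P=\dim V_t\le t(m^2+2m+2)\le5m^2K<s.$$
So fewer than $n/2$ indices have $P_{ii}>2s/n$, and Step 2 is possible.

The left sides of (3.3) are continuous and odd in $a_t$. They amount to at most $5m^2K+1+m^2<s$ scalar conditions, so the Borsuk-Ulam theorem provides $a_t$. Moreover,
$$\|P|a_t|\|^2\le\sum_{i\in S_t}P_{ii}\le\delta^2,\tag{3.4}$$
so $p_t$ is defined.

(1) Both $a_t$ and $p_t$ are orthogonal to $V_t$, which contains the earlier vectors. They are orthogonal to each other by the first two conditions in (3.3). The remaining hypotheses hold by Steps 2 and 3.

(2) For $l<j$ we have $|a_l|\in U_l\subseteq V_j$. For $l>j$ we have $p_j\in V_l$, and (3.4) applies. The bound on $c_{jj}$ also follows from (3.4).

(3) The system for $M_t$ can be written as
$$\mathbf z^t=\mathbf v-B\big(I_m\otimes\Gamma(a_t,p_{t-1})\big)\mathbf z^t.$$
Hence each block lies in $V_t+\operatorname{span}\{B_{ll'}a_t\}$, which is orthogonal to $p_t$ by (3.3). The blocks also lie in $U_t$, which is orthogonal to all later vectors. $\square$

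## 4. Complexity analysis

For $0<\rho<1$ and $0\le k<K$, the monotonicity of $\rho^{2j}$ gives
$$\sum_{j=k+1}^K\rho^{2j}\ge\rho^{2k}\Big(1-\frac kK\Big)\sum_{j=1}^K\rho^{2j}.\tag{4.1}$$
Throughout this section, $k,m\ge1$, $\eta\in(0,1)$ and $K=\lceil2k/\eta\rceil$.

### 4.1. Deterministic methods

**Theorem 4.1.** *Let $n\ge10^7m^4k^6\eta^{-8}$. For every deterministic $(k,m)$-method there is $M\in\mathcal M_n$ such that, with the data (3.1),*
$$\|x^k-x^*\|\ge(1-\eta)\gamma^k\|x^0-x^*\|>0.$$

*Proof.* Since $K\le3k/\eta$, the assumption on $n$ implies the hypotheses of Lemma 3.2 and also $K^2\delta\le\eta/8$. Run Algorithm 3.1 and put
$$M^\pm=M_k+\sum_{j>k}\Gamma(\pm a_j,p_{j-1})\in\mathcal M_n.$$
By Lemma 3.2(3), $\mathbf M^\pm\mathbf z^t=\mathbf M_t\mathbf z^t$ for $t\le k$. The systems are nonsingular, so the method receives the same answers for $M^+$ and $M^-$ and gives the same output.

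By Lemma 3.1, the two solutions are
$$x^\pm=x^0+\sum_{j\le k}\xi_ja_j\pm\sum_{j>k}\xi_ja_j,$$
with the same $\xi$. Both have distance $\|\xi\|$ from $x^0$. One of them has distance at least $(\sum_{j>k}\xi_j^2)^{1/2}$ from $x^k$.

Write $\xi_j=\gamma^j\zeta_j$ and $Z=\max_j|\zeta_j|$. Equation (3.2) and Lemma 3.2(2) give
$$\zeta_1=1,\qquad\zeta_{j+1}=\sum_{l\ge j}\gamma^{l-j}c_{jl}|\zeta_l|,\qquad\big|\zeta_{j+1}-|\zeta_j|\big|\le K\delta Z.$$
Thus $\big||\zeta_j|-1\big|\le K^2\delta Z\le\eta Z/8$ for all $j$. It follows that $Z\le2$, and then $\big||\zeta_j|-1\big|\le\eta/4$. By (4.1),
$$\frac{(\sum_{j>k}\xi_j^2)^{1/2}}{\|\xi\|}\ge\frac{1-\eta/4}{1+\eta/4}\,\gamma^k\sqrt{1-\frac\eta2}\ge(1-\eta)\gamma^k.\qquad\square$$

Lemma 2.1 supplies the matching upper bound.

**Corollary 4.1.** *For all $\kappa>1$ and $k,m\ge1$,*
$$\lim_{n\to\infty}\ \inf_{\text{methods}}\ \sup_{M\in\mathcal M_n,\ q,\ x^0\ne x^*}\frac{\|x^k-x^*\|}{\|x^0-x^*\|}=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^k,$$
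*where the infimum is over deterministic $(k,m)$-methods. Hence, for fixed $m$, the least number of systems with which such a method can guarantee an error ratio $\varepsilon\in(0,\gamma)$ in all dimensions is exactly $\lceil\ln\varepsilon/\ln\gamma\rceil$.*

**Remark 4.1.** The rate also applies to the residual $\operatorname{Res}(z)=\|\min(z,Mz+q)\|$ used in [8]. From an output $z$, one further product gives $x=(z-Mz-q)/2$, for which $F(x)=(I-M)\min(z,Mz+q)$. Then (2.2) and Theorem 4.1, with $k+1$ in place of $k$, give a problem with
$$\operatorname{Res}(z)\ge(1-\eta)(1-\gamma)\gamma^k\|x^0-x^*\|.$$

### 4.2. Randomized methods

Against a randomized method, the distribution of $M$ must be fixed in advance. We let $n\to\infty$ with all other parameters fixed. The symbols $O_P$ and $o_P$ denote boundedness and convergence to zero in probability.

Fix $\nu\in(0,1)$ and put $\sigma=\nu(1-\kappa^{-1/2})/5$. Let $a_1,\dots,a_K$ have last entry zero and independent remaining entries. Each of these equals $\pm(\nu n)^{-1/2}$ with probability $\nu/2$ for each sign, and is zero otherwise. Define
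$$p_j=\frac{|a_j|-\mathbb E|a_j|}{\sqrt{1-\nu}},\qquad\Gamma_j=(1-\nu)\Gamma(a_j,p_{j-1}),\qquad A_t=I+\sum_{j\le t}\Gamma_j.$$
For $t<K$ we have
$$\Delta_t:=A_K-A_t=H_t\Sigma_tH_t^T,\qquad H_t=[\,p_t,a_{t+1},\dots,p_{K-1},a_K\,],$$
where $\Sigma_t$ is a constant matrix independent of $n$.

The random entries of the $a_j$ and $p_j$, $j\ge1$, are centered, have variance $1/n$ and are bounded by $O(n^{-1/2})$. They are pairwise uncorrelated. For corresponding entries of $a_j$ and $p_j$, this follows from parity. Thus, for two distinct vectors $f,g$ of this family and fixed $w,W$, expanding the squares gives
$$\mathbb E(f^Tw)^2\le\frac{\|w\|^2}{n},\qquad\mathbb E(f^TWg)^2=O\Big(\frac{\|W\|_F^2}{n^2}\Big)=O\Big(\frac{\|W\|^2}{n}\Big).\tag{4.2}$$
In particular, the Gram matrix of $p_0,a_1,\dots,p_K$ is $I+O_P(n^{-1/2})$.

Let $G$ be the Gaussian matrix of Section 2, independent of $\mathbf a=(a_1,\dots,a_K)$. Let $\mathcal U$ be the open set of symmetric matrices with spectrum in $(\kappa^{-1/2}+\sigma,\kappa^{1/2}-\sigma)$. For an exactly orthonormal family, the spectrum of $I+\sum_{j\in S}\Gamma_j$ stays at least $5\sigma$ inside $[\kappa^{-1/2},\kappa^{1/2}]$. Hence, for each $S\subseteq\{1,\dots,K\}$ and any symmetric error term,
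$$I+\sum_{j\in S}\Gamma_j+\sigma G+o_P(1)\in\mathcal U\quad\text{with probability tending to }1.\tag{4.3}$$
The same holds without $\sigma G$. Quantities that are undefined on the exceptional events may be set to zero there.

**Lemma 4.1.** *There is $\nu=\nu(k,\kappa,\eta)$ with the following property. Let $M=A_K$ or $M=A_K+\sigma G$, and let $x^k$ be a random vector such that*
$$|a_j^T(x^k-x^0)|\le o_P(1)\|x^k-x^0\|\qquad(j>k).\tag{4.4}$$
*Then (1.4) holds with probability tending to $1$.*

*Proof.* Put $\bar x=x^0+\sum_{j=1}^K\gamma^ja_j$ and $\tilde x=x^0+\sum_{j=1}^K\gamma^jp_j$. With probability tending to one, at most $K^2\nu^2n$ coordinates lie in more than one of the supports of the $a_j$. Also $\||a_j|-p_j\|^2\le2\nu+o_P(1)$. Therefore
$$\||\bar x|-\tilde x\|\le c\sqrt\nu+o_P(1),$$
where $c$ denotes constants depending only on $K$ and $\kappa$.

For the matrix and orthonormal vectors of Lemma 3.1, the expression $(M+I)\bar x+(M-I)\tilde x+q$ vanishes. Our Gram matrix tends to $I$, and the factor $1-\nu$ and the noise change the matrix by $O(\nu)$. So (2.2) yields $\|\bar x-x^*\|\le c\sqrt\nu+o_P(1)$.

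Let $\alpha_i=(\sum_{j=i+1}^K\gamma^{2j})^{1/2}$. Taking the inner product of $\bar x-x^k$ with $\sum_{j>k}\gamma^ja_j$ and using (4.4) gives $\|\bar x-x^k\|\ge\alpha_k-o_P(1)$. Consequently,
$$\|x^k-x^*\|\ge\alpha_k-c\sqrt\nu-o_P(1),\qquad\|x^0-x^*\|\le\alpha_0+c\sqrt\nu+o_P(1).$$
By (4.1), $\alpha_k\ge(1-\eta/2)\gamma^k\alpha_0$. A sufficiently small $\nu$ proves the claim. $\square$

Now consider a deterministic Borel $(k,1)$-method, with $n>k$. Let $z^t$ be the solution of its $t$th system. Let $P_t=P_t(M)$ be the orthogonal projector onto $\operatorname{span}\{z^1,\dots,z^t\}$, and put $Q_t=I-P_t$. Changing $M$ within $\mathcal M_n$ by a matrix $Q_tDQ_t$ preserves the first $t$ answers. The next lemma, a computation of Kac-Rice type, bounds the effect of such a change on volume.

**Lemma 4.2.** (1) *For every 1-system and $M\in\mathcal U$, the matrix $B(M)=(X+YM)^{-1}Y$ has norm at most $1/\sigma$.*

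(2) *Let $\Delta$ be symmetric of rank at most $r$. Put $\Psi(M)=M-Q_t(M)\Delta Q_t(M)$ and $\Lambda=1+\sqrt\kappa/\sigma$. For every Borel $f\ge0$ vanishing outside $\mathcal U$,*
$$\int_{\mathcal U}f(\Psi(M))\,dM\le\Lambda^{rt}\int_{\mathcal U}f(M)\,dM.$$

*Proof.* (1) Write $B=B(M)$ and suppose $\|By\|>\|y\|/\sigma$. Some multiple $D$ of a reflection satisfies $DBy=-y$ and $\|D\|<\sigma$. Then $M+D\in\mathcal M_n$, but
$$X+Y(M+D)=(X+YM)(I+BD)$$
annihilates $By$. This contradicts Definition 2.1.

(2) Call the set of matrices in $\mathcal U$ with prescribed first $j$ answers a *$j$-fiber*. A $j$-fiber containing $M_0$ is the intersection of $\mathcal U$ with the affine space $M_0+\{D=D^T:D=Q_jDQ_j\}$. If $\Psi(M)\in\mathcal U$, then $\Psi(M)$ and $M$ lie in the same $t$-fiber.

We prove the inequality on every $j$-fiber, with its own Lebesgue measure and the constant $\Lambda^{r(t-j)}$, by downward induction on $j$. On a $t$-fiber, $\Psi$ is a translation, so the claim holds.

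On a $j$-fiber with $j<t$, the next system $(X,Y,c)$ is fixed. Let $z(M)$ be its solution. If $Q_jz(M)=0$ at some point, then the answer is constant on the fiber, which is already a $(j+1)$-fiber. Otherwise define
$$\pi(M)=(M-M_0)z(M)\in\operatorname{range}Q_j.$$
Since $z(M)=z(M_0)-B(M_0)\pi(M)$, the level sets of $\pi$ are the $(j+1)$-fibers. Differentiation gives
$$d\pi(D)=L(M)^{-1}Dz(M),\qquad L(M)=I+(M-M_0)B(M_0).$$

The map $D\mapsto Dz(M)$ is onto $\operatorname{range}Q_j$ and does not vary along a level set. The matrix $L(M)$ preserves this range and induces the identity on the quotient. Its determinant on the range is therefore $\det(X+YM)/\det(X+YM_0)$.

By the coarea formula, integration over the $j$-fiber is a superposition of integrations over $(j+1)$-fibers with the weight $h(M)=|\det(X+YM)|$. If $M'=\Psi(M)\in\mathcal U$, part (1) gives
$$h(M)/h(M')=|\det(I+B(M')(M-M'))|\le\Lambda^r.$$
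Applying the induction hypothesis to $fh$ completes the step. $\square$

Recall that a sequence of laws is *contiguous* to another if every sequence of events whose probability tends to zero under the second also does so under the first. Estimates of the form $O_P$ then pass from the second sequence to the first.

**Lemma 4.3.** *Take any sequence of deterministic Borel $(k,1)$-methods, one for each $n$. Run them on $M=A_K+\sigma G$, and put $N_t=M-Q_t\Delta_tQ_t$. Then, for $0\le t\le k$:*

(1) *$\|P_tH_t\|=O_P(n^{-1/2})$;*

(2) *the law of $(\mathbf a,N_t)$ is contiguous to that of $(\mathbf a,A_t+\sigma G)$.*

*Proof.* Both statements are clear for $t=0$. Assume them for $t-1$, and abbreviate
$$N=N_{t-1},\quad Q=Q_{t-1},\quad H=H_t,\quad\Sigma=\Sigma_t,\quad N'=N+Q\Delta_tQ.$$
By (1) and (4.3), $M,N,N'\in\mathcal U$ with probability tending to one. The first $t-1$ answers for $N$ and $M$ agree. So $Q$ and the $t$th system $(X,Y,c)$ are functions of $N$.

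Under the reference law in (2) for $t-1$, the vectors $a_t,\dots,a_K$ are independent of $(a_1,\dots,a_{t-1},N)$. By contiguity and (4.2), any functions $w,W$ of $(a_1,\dots,a_{t-1},N)$ satisfy
$$\|H^Tw\|\le O_P(n^{-1/2})\|w\|,\qquad\|H^TWa_t\|\le O_P(n^{-1/2})\|W\|.\tag{4.5}$$

(1) Let $u=Qz^t/\|Qz^t\|$, with $u=0$ if $Qz^t=0$. Then $P_t=P_{t-1}+uu^T$. With $v=(X+YN)^{-1}c$ and $B=B(N)$, we have
$$Qz^t=Qv-QBQ(\Gamma_t+\Delta_t)Qz^t.$$
Lemma 4.2(1) shows that $\|Qv\|\le O_P(1)\|Qz^t\|$. Hence
$$u=\tilde u-QBQH\Sigma H^Tu,\tag{4.6}$$
where $\tilde u$ is a combination, with $O_P(1)$ coefficients, of $Qv/\|Qv\|$, $QBQp_{t-1}$ and $QBQa_t$. The first of these is omitted if $Qv=0$. By (4.5), both $H^T\tilde u$ and $H^TN\tilde u$ are $O_P(n^{-1/2})$.

Put $\Theta=H^TQB(N)QH$ and $\Theta'=H^TQB(N')QH$. The resolvent identity $B(N)-B(N')=B(N')(N'-N)B(N)$ gives $\Theta-\Theta'=\Theta'\Sigma\Theta$. Therefore
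$$(I+\Theta\Sigma)^{-1}=I-\Theta'\Sigma=O_P(1).$$
Multiplying (4.6) by $H^T$ now yields $H^Tu=O_P(n^{-1/2})$. This proves (1), and (4.3) shows that $N_t\in\mathcal U$ with probability tending to one.

(2) We have
$$MP_{t-1}=NP_{t-1},\qquad Mu=Nu+Q\Gamma_tu+Q\Delta_tu.$$
Together with (4.5), (4.6) and part (1), these identities give $H^TMP_t=O_P(n^{-1/2})$. Also $H^TA_KP_t=O_P(n^{-1/2})$, because $H^TP_t$, $\Delta_tP_t$ and $H^T\Gamma_j$ for $j\le t$ all have this order. Subtracting,
$$H^TGP_t=O_P(n^{-1/2}).\tag{4.7}$$

Write $N_t=A_t+\sigma G+R$, where $R=P_t\Delta_t+\Delta_tP_t-P_t\Delta_tP_t$. Part (1) and (4.7) imply $\|R\|_F^2=O_P(1/n)$ and $\operatorname{tr}(GR)=O_P(1/n)$. If $\varphi_j$ denotes the density of $A_j+\sigma G$ given $\mathbf a$, then
$$\ln\frac{\varphi_K(M)}{\varphi_t(N_t)}=\frac{n}{4\sigma^2}\big(\|R\|_F^2+2\sigma\operatorname{tr}(GR)\big)=O_P(1).\tag{4.8}$$

Let $\mathcal E$ be an event and $\ell>0$. Conditionally on $\mathbf a$, apply Lemma 4.2(2) with $\Delta=\Delta_t$ and $f=1_{\mathcal E}1_{\mathcal U}\varphi_t$. This gives
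$$\mathbb P\big((\mathbf a,N_t)\in\mathcal E\big)\le\ell\Lambda^{2Kt}\,\mathbb P\big((\mathbf a,A_t+\sigma G)\in\mathcal E\big)+\mathbb P\big(\varphi_K(M)>\ell\varphi_t(N_t)\big)+o(1).$$
Let first $n\to\infty$ and then $\ell\to\infty$. In view of (4.8), this proves contiguity. $\square$

**Theorem 4.2.** *Fix $\kappa>1$, $k\ge1$ and $\eta\in(0,1)$, and use the data (3.1).*

(1) *For $n\ge n_0(\kappa,k,\eta)$ and every randomized $(k,1)$-method with exact answers, there is $M\in\mathcal M_n$ for which (1.4) holds with probability at least $1-\eta$.*

(2) *Let $m\ge1$ and $\tau>0$. For $n\ge n_0(\kappa,k,\eta,m,\tau)$ and every randomized $(k,m)$-method, there are $M\in\mathcal M_n$ and a rule giving $\tau$-accurate answers for which (1.4) holds with probability at least $1-\eta$.*

*Proof.* Choose $\nu$ by Lemma 4.1. It suffices to prove (4.4) on the random problem for every sequence of deterministic Borel methods. The probability of (1.4) then tends to one uniformly over such methods, and Fubini's theorem gives a fixed problem for each randomized method.

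(1) Take $M=A_K+\sigma G$. With probability tending to one, the output on $M$ equals the output on $N_k$. Under the reference law of Lemma 4.3(2), the latter is independent of $a_{k+1},\dots,a_K$. Thus (4.2) and contiguity give (4.4).

(2) Take $M=A_K$, and answer the $t$th system as follows. Obtain $S$ from $X+Y\mathbf A_{t-1}$ by raising all singular values below $\tau\|Y\|/2$ to that level. Then $B=S^{-1}Y$ has norm at most $2/\tau$. Choose $\theta\in[1,1+1/n]$ such that $S+\theta Y\boldsymbol\Gamma_t$ is nonsingular; only finitely many values are excluded. These choices can be made measurably. Return
$$\mathbf z=(S+\theta Y\boldsymbol\Gamma_t)^{-1}c,\qquad\mathbf w=\mathbf A_t\mathbf z.$$

By induction, the $t$th system depends only on $a_1,\dots,a_{t-1}$, and the output only on $a_1,\dots,a_k$. So (4.4) holds.

The identity $\mathbf z=S^{-1}c-\theta B\boldsymbol\Gamma_t\mathbf z$ gives $\|S^{-1}c\|\le O_P(1)\|\mathbf z\|$. Together with (4.2), it also gives $\|H_t^Tz_l\|\le O_P(n^{-1/2})\|\mathbf z\|$. Therefore
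$$\|\mathbf w-\mathbf M\mathbf z\|\le o_P(1)\|\mathbf z\|,\qquad\|(X+Y\mathbf M)\mathbf z-c\|\le\big(\tau/2+o_P(1)\big)\|Y\|\|\mathbf z\|.$$
All $k$ answers are thus $\tau$-accurate with probability tending to one. Whenever an answer is not, replace it by the exact answer. This changes the run with probability $o(1)$. $\square$

## 5. An explicit example

For the usual methods, a single sparse problem suffices.

**Example 5.1.** Let $s\ge3$, $K\ge1$ and $n=sK+1$. Split the first $sK$ coordinates into blocks of length $s$, numbered $K,K-1,\dots,1$ in this order. The last coordinate is block $0$. Put $\theta=\sqrt{1-2/s}$. Let $a_j$ and $p_j$ vanish outside block $j$, and on that block set
$$a_j=\frac1{\sqrt2}(1,-1,0,\dots,0)^T,\qquad p_j=\frac1\theta\Big(|a_j|-\frac{\sqrt2}{s}(1,\dots,1)^T\Big).$$
Together with $p_0$ these vectors are orthonormal, and each has zero sum. Use the data (3.1) and
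$$M=I+\sum_{j=1}^K\Gamma(a_j,p_{j-1}).$$
This matrix is block tridiagonal and positive definite, with condition number $\kappa$.

Call a method *componentwise* if it starts from $q$ and $x^0$ and forms vectors only in the following two ways.

* It applies one scalar function to the corresponding components of available vectors. This function may depend arbitrarily on the problem, so norms, line searches and parameter rules are unrestricted.
* It solves an $m$-system, with any $m$, in which the blocks of $X$ and $Y$ are diagonal. Their diagonals and the blocks of $c$ must be available vectors. The blocks of the answer then become available.

The standard Newton, active set and interior-point steps have this form. By (2.4), the method of [8] is componentwise with one system per iteration, for any smoothing, damping and step sizes.

**Theorem 5.1.** *In Example 5.1, let $0\le k<K$ and*
$$\beta_k=\big(\gamma\sqrt{1-2/s}\big)^k\sqrt{1-k/K}.$$

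(1) *Every vector $x$ available to a componentwise method after $k$ systems satisfies $\|x-x^*\|\ge\beta_k\|x^0-x^*\|$.*

(2) *Start from $z^0=e_n$, with the initial modulus vector supported on block $0$. After $k$ forward sweeps of the modulus-based or accelerated modulus-based AOR method [5, 6], with any admissible parameters,*
$$\|z^k-z^*\|\ge\beta_k\|z^0-z^*\|/\sqrt2.$$

*Proof.* Lemma 3.1 gives
$$x^*=x^0+\sum_j\xi_ja_j,\qquad z^*=e_n+\sum_j\xi_j(a_j+|a_j|),\qquad\xi_j=\gamma(\gamma\theta)^{j-1}.$$
In particular, $\|x^0-x^*\|=\|\xi\|$ and $\|z^0-z^*\|=\sqrt2\|\xi\|$.

Let $E_t$ be the space of vectors that are constant on each block $j>t$. It is orthogonal to $a_j$ for $j>t$. By (4.1), both $x^*$ and $z^*$ have distance at least $\beta_k\|\xi\|$ from $E_k$. It remains to show that the iterates lie in $E_k$.

(1) The initial vectors lie in $E_0$, and componentwise operations preserve each $E_t$. Suppose all available vectors lie in $E_{t-1}$, and put
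$$W=E_{t-1}+\operatorname{span}\{a_t\}\subseteq E_t.$$
A diagonal matrix with diagonal in $E_{t-1}$ is scalar on block $t$, so it preserves $W$. The term $\Gamma(a_j,p_{j-1})$ has range in $W$ for $j\le t$ and annihilates $W$ for $j>t$. Hence $M$ preserves $W$.

The next system therefore maps $W^m$ bijectively onto itself. Its right side lies in $W^m$, so its answer does too.

(2) In a forward sweep, the $i$th new component vanishes if $q_i$, the preceding new components, and all old components coupled to $i$ by $M$ vanish. The matrix is block tridiagonal, and the blocks are swept in decreasing order. By induction, the $t$th iterate vanishes on all blocks $j>t$. $\square$

For instance, take $\kappa=10^4$, $s=200$ and $K=1000$. Theorem 5.1 shows that the Levenberg-Marquardt method of [8] needs more than 440 iterations to reduce the error by the factor $10^{-5}$. By Lemma 2.1, the modulus iteration needs at most 576, all with the same coefficient matrix.

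## 6. Conclusions

Among deterministic methods that access a symmetric positive definite matrix through linear systems with a fixed number of copies, the modulus iteration has the best possible dimension-free error bound. Randomization does not improve this bound in either setting of Theorem 4.2. The small iteration counts observed in [8] therefore cannot be guaranteed from positive definiteness and bandedness alone.

These results count linear solves. They are not running-time bounds for algorithms that inspect the entries of $M$. The case of randomized methods with exact coupled systems ($m>1$) is not settled here, and no polynomial bound on the dimension is proved for Theorem 4.2(1).

## References

[1] R. W. Cottle, J. S. Pang and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, 1992.

[2] W. M. G. van Bokhoven, *Piecewise-Linear Modelling and Analysis*, Thesis, Eindhoven, 1981.

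[3] J. L. Dong and M. Q. Jiang, *A modified modulus method for symmetric positive-definite linear complementarity problems*, Numer. Linear Algebra Appl., 16 (2009), pp. 129–143.

[4] A. Hadjidimos and M. Tzoumas, *Nonstationary extrapolated modulus algorithms for the solution of the linear complementarity problem*, Linear Algebra Appl., 431 (2009), pp. 197–210.

[5] Z. Z. Bai, *Modulus-based matrix splitting iteration methods for linear complementarity problems*, Numer. Linear Algebra Appl., 17 (2010), pp. 917–933.

[6] N. Zheng and J. F. Yin, *Accelerated modulus-based matrix splitting iteration methods for linear complementarity problem*, Numer. Algorithms, 64 (2013), pp. 245–262.

[7] H. Zheng and W. Li, *The modulus-based nonsmooth Newton's method for solving linear complementarity problems*, J. Comput. Appl. Math., 288 (2015), pp. 116–126.

[8] B. Huang and C. Ma, *The modulus-based Levenberg-Marquardt method for solving linear complementarity problem*, Numer. Math. Theory Methods Appl., 12 (2019).

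[9] M. Kojima, S. Mizuno and A. Yoshise, *A polynomial-time algorithm for a class of linear complementarity problems*, Math. Program., 44 (1989), pp. 1–26.

[10] H. Ma, L. A. Végh and A. Vladu, *Newton steps are faster for linear complementarity problems*, arXiv:2611.07815, 2026.

[11] M. J. Todd and Y. Ye, *A lower bound on the number of iterations of long-step primal-dual linear programming algorithms*, Ann. Oper. Res., 62 (1996), pp. 233–252.

[12] P. Giselsson and S. Boyd, *Linear convergence and metric selection for Douglas-Rachford splitting and ADMM*, IEEE Trans. Automat. Control, 62 (2017), pp. 532–544.

[13] I. P. A. Papadopoulos and M. Hintermüller, *Mesh-dependent iteration count growth in primal-dual active set strategies*, arXiv:2607.26622, 2026.

[14] A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity, 8 (1992), pp. 153–175.

[15] M. Dereziński, E. N. Epperly and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

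[16] J. Diakonikolas and G. Kornowski, *Nearly-tight oracle complexity of packing and covering linear programs*, arXiv:2611.30805, 2026.

[17] J. Park and E. K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, Proc. ICML, 2022.

[18] Y. Arjevani and O. Shamir, *Oracle complexity of second-order methods for finite-sum problems*, Proc. ICML, 2017.

[19] N. Yudin and A. Gasnikov, *Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems*, arXiv:2612.00355, 2026.

[20] M. Simchowitz, A. El Alaoui and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, Proc. STOC, 2018.

[21] J. Matoušek, *Using the Borsuk-Ulam Theorem*, Springer, 2003.

[22] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

[23] G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices*, Cambridge University Press, 2010.
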